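\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PoA}{\mathsf{PoA}}
\newcommand{\supp}{\operatorname{supp}}

\title{Ordering as Traffic Control: A Price of Anarchy of Two for Routing a Token Pair through Constant Function Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kulkarni, Diamandis, and Chitra exhibited a small network of constant function market makers (CFMMs) in which maximal extractable value (MEV) improves selfish routing. We show that control over transaction order can regulate traffic on any graph. We consider infinitesimal users who trade one token for another along simple paths in an arbitrage-free network of smooth two-token CFMMs, with trades executed sequentially. If the pools charge no fee and the waiting trade with the best current price always goes next, then every equilibrium delivers at least half of the optimal output, whatever the graph, the liquidity, and the demand. When users have a common slippage limit $\eta>0$, a miner who greedily takes the sandwich yielding the most output token produces this order, and users keep at least $(1-\eta)/2$ of the optimum. No ordering rule guarantees more. In contrast, uniformly random ordering with no sandwiching can leave them arbitrarily close to $1/(L+1)$ of the optimum when routes have at most $L$ hops. A swap fee of $1-\gamma$ multiplies our guarantee by $\gamma^{2L}$. A lottery version of the rule has nearly the same guarantee, also for mixed Nash equilibria of many small indivisible trades. A second rule, which uses the optimal route, removes the dependence on the fee and covers large users who split their trades.
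\end{abstract}

\section{Introduction}
A user who exchanges one token for another on a blockchain chooses a route through a network of constant function market makers (CFMMs). The miner then chooses the order in which the submitted trades are executed. Both choices affect what the user receives. The first creates congestion, since each trade worsens the price of the pools that it crosses. The second is a main source of maximal extractable value (MEV)~\cite{daian}, and many protocols try to take it away from the miner.

Kulkarni, Diamandis, and Chitra~\cite{KDC} studied these two choices separately, under the names of routing MEV and reordering MEV. They found a four-token network in which a sandwich attacker raises the users' total output by driving them off a congested pool, and they likened the attacker to a traffic controller. They also gave a bound on the price of anarchy that depends on curvature constants of the pools and requires a condition tying these constants to the diameter of the graph. In this paper we study the two choices together. We find that a traffic controller with an absolute guarantee exists, and that its instrument is the order of the block.

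\paragraph{Prior work on ordering.}
Order-fair consensus~\cite{kelkar} and random permutation of blocks~\cite{alpos} make the order independent of what the transactions do. Verifiable sequencing rules~\cite{FP,li,clvr} instead use the contents of the transactions to protect users. Those rules concern a single pool, where there is no route to choose.

\paragraph{Routing in CFMMs.}
Optimal routing is a convex problem~\cite{ACEB,DRCA}, closely related to concave generalized flows~\cite{vegh}. In the routing game of~\cite{KDC}, each pool divides its output pro rata, so order plays no part. Pro-rata games on a single pool are studied in~\cite{johnson}, and losses from suboptimal routing are measured empirically in~\cite{XM}. We know of no earlier constant bound on the price of anarchy that is uniform over CFMM graphs and curves.

Several ideas that we use come from elsewhere. Reducing the price of anarchy through a scheduling policy is the subject of coordination mechanisms~\cite{CKN}, and priorities in networks with additive delays are studied in~\cite{FOV}. That the equilibria of a priority policy can reproduce a greedy algorithm is known in machine scheduling~\cite{ILMS}. The greedy algorithm here is augmentation along a path of highest gain~\cite{onaga}. The last step of our Theorem~\ref{thm:quota} is a smoothness argument in the sense of~\cite{vetta,rough}.

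\paragraph{Main Results.}
We work with an arbitrage-free network of smooth two-token pools, each of which can be traded in either direction. Users trade token $A$ for token $B$, may choose any simple path, and are infinitesimal unless stated otherwise. We address two questions:
\begin{itemize}
\item How small can an ordering rule make the price of anarchy?
\item Is the order chosen by a greedy, MEV-seeking miner better or worse for users than a fair one?
\end{itemize}
Our main result, Theorem~\ref{thm:main} in \S\ref{sec:priority}, concerns \emph{price priority}: always execute next the waiting trade that would get the best price. This rule needs to simulate only the submitted trades, and it recommends no route. Without swap fees, its price of anarchy is at most $2$, or $2/(1-\eta)$ when sandwich attackers take up to a fraction $\eta$ of each trade's output. With a fee of $1-\gamma$ and routes of at most $L$ hops, the bound is multiplied by $\gamma^{-2L}$.

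The fee-free example in \S\ref{sec:fan} shows that no ordering rule improves on $2/(1-\eta)$, and that under uniformly random ordering every equilibrium can lose a factor approaching $L+1$. A miner who greedily sandwiches users with a common slippage limit, taking profits in token $B$, implements price priority. In fee-free networks such a miner therefore costs users at most a factor of $2/(1-\eta)$ relative to attack-free fair ordering, and can benefit them by an unbounded factor (Corollary~\ref{cor:mev}).

Equilibria under exact price priority exist for a suitable resolution of ties. Theorem~\ref{thm:lottery} gives an explicit lottery that needs no tie-breaking, always has an equilibrium, and replaces $2$ by $2+6\epsilon$. Its guarantee carries over, in the limit, to mixed Nash equilibria of $n$ equal indivisible trades. Finally, in \S\ref{sec:quota}, we show that a sequencer that computes the optimal route can achieve $2/(1-\eta)$ for any fee. This holds also for coarse correlated equilibria of finitely many users with divisible trades, an atomic setting that~\cite{KDC} left for future work.

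\section{Routing with Sequential Execution}\label{sec:model}
The assumptions of this section are in force throughout the paper.

\subsection{Constant function market makers}
Let $(V,E)$ be a finite connected multigraph whose vertices are tokens and whose edges are pools. Give each pool an arbitrary orientation $e=(u,v)$. Its \emph{load} $x_e$ is the net amount of $u$ added to its reserves since the start of the block. Its \emph{forward exchange function} $G_e(x_e)$ is the net amount of $v$ removed. Both may be negative.

We assume that $G_e:(-R_e,\infty)\to\reals$ is strictly increasing, strictly concave, and bounded above, that $G_e(0)=0$, that $G_e(x)\to-\infty$ as $x\to-R_e$, and that $g_e=G_e'$ is locally Lipschitz. The reserves at load $x$ are $R_e+x$ and $\sup G_e-G_e(x)$. These assumptions do not depend on the orientation. They hold for Uniswap, where $G(x)=R'x/(R+x)$. None of our bounds depends on the Lipschitz constants.

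Each pool keeps a fraction $1-\gamma$ of every input as a fee, outside its reserves, where $0<\gamma\le1$. The marginal rate of $e$ is thus $\gamma g_e(x_e)$ from $u$ to $v$ and $\gamma/g_e(x_e)$ from $v$ to $u$. For a simple path $p$ and a \emph{state} $x=(x_e)_{e\in E}$, let $r_p(x)$ be the product of the marginal rates along $p$. Sending an amount $\delta$ along $p$ returns $\delta r_p(x)+O(\delta^2)$ and changes the state by $\delta b_p(x)+O(\delta^2)$. Both $r_p>0$ and the vector $b_p$ are locally Lipschitz in $x$.

\subsection{Optimal routing}
Let $\phi(z)=\max(z,z/\gamma)$. Moving pool $e=(u,v)$ directly to load $x_e$ requires the net payments
\[
c_{e,u}(x_e)=\phi(x_e),\qquad c_{e,v}(x_e)=\phi(-G_e(x_e)).
\]
Both are convex. The first is strictly increasing and the second strictly decreasing. Write $c_v(x)=\sum_{e\ni v}c_{e,v}(x_e)$. Any sequence of trades that ends in state $x$ pays at least $c_v(x)$ of token $v$ in net. Indeed, raising a reserve by a total of $z_+$ and lowering it by a total of $z_-$ costs $z_+/\gamma-z_-\ge\phi(z_+-z_-)$.

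Fix the output token $B$. Given a budget $y=(y_v)_{v\ne B}\ge0$, call $x$ \emph{feasible for $y$} if $c_v(x)\le y_v$ for all $v\ne B$. The optimal output~\cite{ACEB} is
\[
F(y)=\sup\{-c_B(x): x\text{ is feasible for }y\}.
\]
It bounds the output of every sequence of trades that stays within the budget. We assume that the network is \emph{arbitrage-free}, meaning that $F(0)=0$. The following standard facts are proved in Appendix~\ref{app:prices}.

\begin{claim}\label{claim:prices}
The set $K(y)$ of states that are feasible for $y$ and have $c_B(x)\le0$ is compact. The function $F$ is concave, nondecreasing, and continuous at $0$. For each $y\ne0$ there are an optimal state $x^\star$ and \emph{prices} $\pi\in\reals^V$, with $\pi>0$ and $\pi_B=1$, such that:
\begin{enumerate}
\item[(i)] $c_v(x^\star)=y_v$ for all $v\ne B$;
\item[(ii)] $x^\star_e$ minimizes $\pi_uc_{e,u}+\pi_vc_{e,v}$ for each pool $e=(u,v)$;
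\item[(iii)] $\gamma\pi_u/\pi_v\le g_e(x_e^\star)\le\pi_u/(\gamma\pi_v)$ for each pool $e=(u,v)$;
\item[(iv)] $F(y')\le F(y)+\sum_{v\ne B}\pi_v(y'_v-y_v)$ for all $y'\ge0$.
\end{enumerate}
\end{claim}

\noindent When the budget consists of $s$ units of token $A$, we write $F(s)$ and $K(s)$.

\subsection{Selfish routing and sandwich attacks}
A continuum of users holds $\Delta>0$ units of $A$. A \emph{route} is a simple path from $A$ to $B$. Let $\cP$ be the set of all routes, let $L$ be the largest number of pools on a route, and put $\kappa=\gamma^{2L}$. A \emph{flow} is a vector $f\in\reals_+^{\cP}$ with $\sum_pf_p=\Delta$. We measure a position in the block by the volume $s\in[0,\Delta]$ executed before it.

\begin{defn}
An \emph{execution} of a flow $f$ is a family $(\mu_p)_{p\in\cP}$ of probability measures on $[0,\Delta]$ such that $\sum_pf_p\mu_p$ is Lebesgue measure. An \emph{ordering rule} assigns an execution to each flow. \emph{Fair ordering} is the rule under which every $\mu_p$ is uniform.
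\end{defn}

The measure $\mu_p$ is the law of the position of a user who chooses $p$, so users on the same route are treated alike. If $f_p=0$, it describes where a lone user on $p$ would be placed. The state at position $s$ is the unique solution of
\begin{equation}\label{eq:state}
x(s)=\sum_pf_p\int_{[0,s]}b_p(x(t))\,d\mu_p(t).
\end{equation}
Intermediate tokens are passed on in full, so $x(s)\in K(s)$. In particular, the solution exists on all of $[0,\Delta]$. We abbreviate $r_p(s)=r_p(x(s))$ and $r_*(s)=\max_pr_p(s)$. The expected output per unit of input on route $p$, before any attack, is
\[
\bar u_p=\int r_p(s)\,d\mu_p(s).
\]

\paragraph{Sandwiching.}
As in~\cite{KDC}, a slippage limit is a fraction of the output that the user would have received without the attack, and trades do not revert. We let the attacker take its profit in token $B$, whereas~\cite{KDC} uses the input token. In a fee-free pool this works as follows. The attacker front-runs the last hop of the route, and afterwards sells back just enough $B$ to recover its input. The pool ends where it would have ended without the attack, and the attacker holds exactly the output that the user has lost.

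Accordingly, we model attacks by fractions $\eta_p\in[0,\eta]$, where $\eta<1$. A user on $p$ receives $u_p=(1-\eta_p)\bar u_p$ per unit. The \emph{welfare} $W=\sum_pf_pu_p$ counts only what users receive.

\paragraph{Equilibrium.}
A flow and its execution form an \emph{equilibrium} if $u_p\le W/\Delta$ for every route $p$. Equivalently, every route in use has the highest payoff. The price of anarchy of the equilibrium is $\PoA=F(\Delta)/W$. In any equilibrium,
\begin{equation}\label{eq:lambda}
\bar u_p\le\lambda:=\frac{W}{(1-\eta)\Delta}\qquad\text{for all }p\in\cP.
\end{equation}

\section{The CFMM Fan Example}\label{sec:fan}
We begin with a family of networks that shows both the weakness of fair ordering and the limit of what any rule can do. Take $\gamma=1$, $\Delta=1$, an integer $L\ge1$, and $0<\epsilon<1/3$. The tokens are $A=v_0,v_1,\dots,v_L=B$. Consecutive tokens are joined by a \emph{chain} of Uniswap pools with
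\[
H(x)=\frac{Mx}{1+(M-1)x},
\]
where $M>1$ is large enough that $H(\epsilon)\ge1-\epsilon$. Note that $H'(0)=M$ and $H(1)=1$. Each $v_k$ with $k<L$ is also joined to $B$ by an \emph{exit} pool with
\[
G_k(x)=(1-\epsilon)x+\frac{\epsilon^2m_kx}{\epsilon^2+m_kx},\qquad m_k=M^{L-k}-1+\epsilon,
\]
for $x\in[0,1]$, extended in any admissible way. An exit has very little liquidity near its spot price and a great deal near the rate $1-\epsilon$.

All spot rates agree with the prices $\pi_{v_k}=M^{L-k}$. By concavity, $\sum_v\pi_vc_v(x)\ge0$ for every $x$, so the network is arbitrage-free. A route follows the chain either to its end or to an exit. For $L=1$ we have two parallel pools, as in the Pigou example of~\cite{KDC}.

\begin{prop}\label{prop:fan}
In this network $F(1)\ge(L+1)(1-3\epsilon)$. If $\eta_p=\eta$ for all $p$, then every equilibrium under fair ordering has $W\le(1-\eta)(1+L\epsilon)$. For $L=1$, the same holds under every ordering rule.
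\end{prop}

\begin{proof}
For the optimum, put $\epsilon$ into each chain pool and send everything else through the exits. Each of the $L$ exits receives at least $1-2\epsilon$ and returns at least $1-3\epsilon$. The last chain pool returns at least $1-\epsilon$.

Under fair ordering, all routes through a pool $e$ share the same path up to $e$. Let $a(s)$ be the rate of that path and $f_e$ the total flow on these routes. The load of $e$ is $x_e(s)=f_e\int_0^sa(t)\,dt$, so
\[
\int_0^1a(s)g_e(x_e(s))\,ds=\frac{G_e(x_e(1))}{x_e(1)}\int_0^1a(s)\,ds,
\]
where the quotient means $g_e(0)$ if $x_e(1)=0$. By induction along the route, $\bar u_p$ is the product of the average rates $G_e(x_e(1))/x_e(1)$ of its pools.

Since $H(1)=1$, all loads are at most $1$, and every chain pool has average rate at least $1$. An exit with load $z>\epsilon$ has average rate at most $1-\epsilon+\epsilon^2/z<1$, so its users would gain by staying on the chain. In equilibrium each exit therefore has load at most $\epsilon$ and output at most $\epsilon$. The chain returns at most $1$.

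For $L=1$ the two routes are disjoint single pools, and their payoffs are their average rates under every execution.
\end{proof}

Letting $\epsilon\to0$, we see that no rule has price of anarchy below $2/(1-\eta)$ on all networks, and that fair ordering can lose a factor approaching $L+1$ even when $\eta=0$. Under fair ordering, a user who takes an exit is usually executed after the crowd has exhausted the pools leading to it. Moving that user forward would make the exit attractive.

\section{Price Priority}\label{sec:priority}
For an execution, let $T_p=\max\supp\mu_p$ be the last position at which a user on $p$ can be executed.

\begin{defn}\label{def:priority}
An execution has \emph{price priority} if, for all routes $p$ and $q$,
\[
s\in\supp\mu_p\ \text{ and }\ s<T_q\quad\Longrightarrow\quad r_p(s)\ge r_q(s).
\]
\end{defn}

\noindent In words, no trade is executed while a trade with a strictly better price is waiting. Informally, we prove:
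\begin{center}
\textit{Without fees or attacks, selfish users under price priority\\ obtain at least half of the optimal output.}
\end{center}

\subsection{A good route always exists}
The key fact is that bad routing in the past cannot spoil every route. However the first $s$ units were sent, some simple path still offers the marginal rate of an optimal router, up to fees. This path may cross overused pools backwards. The current state may contain arbitrage cycles, so we compare it with the optimal state across a cut rather than using shortest-path potentials.

\begin{lemma}\label{lem:route}
Let $y\ne0$ be a budget with prices $\pi$, and let $x$ be any state feasible for $y$. Then every token $a\ne B$ has a simple path $p$ to $B$ with $r_p(x)\ge\gamma^{2|p|}\pi_a$.
\end{lemma}

\begin{proof}
Let $x^\star$ be the optimal state of Claim~\ref{claim:prices}. For a pool $e=(u,v)$, call the direction $u\to v$ \emph{open} if $x_e\le x_e^\star$, and the direction $v\to u$ open if $x_e\ge x_e^\star$. Since $g_e$ is decreasing, (iii) shows that an open direction $w\to w'$ has marginal rate at least $\gamma^2\pi_w/\pi_{w'}$. These bounds telescope, so it suffices to find an open path from $a$ to $B$.

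Let $S$ be the set of tokens reachable from $a$ along open directions, and suppose that $B\notin S$. For a pool $e=(u,v)$ with both ends in $S$, (ii) gives
\[
\pi_uc_{e,u}(x_e)+\pi_vc_{e,v}(x_e)\ge\pi_uc_{e,u}(x^\star_e)+\pi_vc_{e,v}(x^\star_e).
\]
For a pool with exactly one end $w$ in $S$, the direction leaving $w$ is not open, which means that $c_{e,w}(x_e)>c_{e,w}(x_e^\star)$. There is at least one such pool because the graph is connected. Summing over pools and using (i),
\[
\sum_{v\in S}\pi_vc_v(x)>\sum_{v\in S}\pi_vc_v(x^\star)=\sum_{v\in S}\pi_vy_v.
\]
This contradicts the feasibility of $x$.
\end{proof}

\begin{lemma}\label{lem:split}
For every execution of every flow and every $T\in[0,\Delta]$,
\[
\kappa F(\Delta)\le\int_0^Tr_*(s)\,ds+(\Delta-T)\min_{0\le s\le T}r_*(s).
\]
\end{lemma}

\begin{proof}
The function $F$ is concave and continuous on $[0,\infty)$ with $F(0)=0$, so $F(\Delta)=\int_0^\Delta F'(s)\,ds$. Let $s>0$ be a point of differentiability and let $\pi$ be prices for the budget $s$. By (iv), $F'(s)\le\pi_A$. For every $t\le s$ the state $x(t)$ is feasible for $s$, so Lemma~\ref{lem:route} gives $\kappa F'(s)\le r_*(t)$. Use $t=s$ when $s\le T$, use a minimizer of $r_*$ on $[0,T]$ when $s>T$, and integrate.
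\end{proof}

\subsection{Price of anarchy}

\begin{theorem}\label{thm:main}
In the model of \S\ref{sec:model}, every equilibrium whose execution has price priority satisfies
\[
\PoA\le\frac{2}{(1-\eta)\,\gamma^{2L}}.
\]
For $\gamma=1$, no ordering rule has a smaller bound that is valid for all networks.
\end{theorem}

\begin{proof}
Let $T=\min_pT_p$, where the minimum includes unused routes. We bound each term in Lemma~\ref{lem:split} by $\lambda\Delta$.

If $s<T$, then $s<T_q$ for every route $q$. Price priority then gives $r_p(s)=r_*(s)$ whenever $s\in\supp\mu_p$. Hence, by~\eqref{eq:lambda},
\[
\int_0^Tr_*(s)\,ds=\sum_pf_p\int_{[0,T)}r_p\,d\mu_p\le\sum_pf_p\bar u_p\le\lambda\Delta.
\]

Next, among the routes with $T_p=T$, choose $p$ with the largest $r_p(T)$. Since $T\in\supp\mu_p$, price priority gives $r_p(T)\ge r_q(T)$ also for the routes with $T_q>T$. Thus $r_p=r_*$ on all of $\supp\mu_p\subseteq[0,T]$, and
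\[
\min_{0\le s\le T}r_*(s)\le\bar u_p\le\lambda.
\]
Lemma~\ref{lem:split} now gives $\kappa F(\Delta)\le2\lambda\Delta=2W/(1-\eta)$. The last statement is Proposition~\ref{prop:fan} with $L=1$.
\end{proof}

The theorem holds however ties are resolved. For existence we let the resolution of ties be part of the solution, as is usual in discontinuous games~\cite{SZ}. The proof is in Appendix~\ref{app:exist}.

\begin{prop}\label{prop:exist}
Every flow has an execution with price priority. Moreover, some flow has such an execution with which it forms an equilibrium.
\end{prop}

\paragraph{The miner as traffic controller.}
Suppose that $\gamma=1$ and that all users have the same slippage limit $\eta>0$. Sandwiching a user on route $p$ earns $\eta r_p(s)$ units of $B$ per unit of volume. Call a miner \emph{greedy} if it sandwiches every user and always takes the most profitable sandwich next. This is exactly price priority, so Theorem~\ref{thm:main} and Proposition~\ref{prop:fan} give the following.

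\begin{cor}\label{cor:mev}
In a fee-free network, let $W^{\mathrm{mev}}$ be the welfare of any equilibrium with a greedy miner, and let $W^{\mathrm{fair}}$ be that of any equilibrium under fair ordering with no attacks. Then
\[
W^{\mathrm{mev}}\ge\frac{1-\eta}{2}\,F(\Delta)\ge\frac{1-\eta}{2}\,W^{\mathrm{fair}}.
\]
In the fan network,
\[
W^{\mathrm{mev}}\ge\frac{(1-\eta)(L+1)(1-3\epsilon)}{2(1+L\epsilon)}\,W^{\mathrm{fair}},
\]
so the ratio $W^{\mathrm{mev}}/W^{\mathrm{fair}}$ is unbounded over networks.
\end{cor}

\paragraph{Several input tokens.}
Suppose now that users hold amounts $\Delta_a>0$ of several tokens $a$, and all want $B$. Let $\cP_a$ be the set of routes from $a$, and let $L$ bound the length of all routes. Executions are defined as before, with $\Delta=\sum_a\Delta_a$. We impose the equilibrium condition and price priority only within each $\cP_a$, so different input tokens may be interleaved arbitrarily.

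\begin{prop}
In this setting, every equilibrium with price priority satisfies $F((\Delta_a)_a)\le2W/((1-\eta)\gamma^{2L})$.
\end{prop}

\begin{proof}
Define $r_*^a$, $T^a$, and $\lambda_a$ as before, using only the routes in $\cP_a$ and the welfare of their users. Let $y(s)$ be the vector of inputs executed up to position $s$. The two steps in the proof of Theorem~\ref{thm:main} give
\[
\int_0^{T^a}r_*^a\,dy_a\le\lambda_a\Delta_a,\qquad\min_{[0,T^a]}r_*^a\le\lambda_a.
\]
By Lemma~\ref{lem:route}, the prices for $y(s)$ satisfy $\kappa\pi_a\le\min_{[0,s]}r_*^a$ for $s>0$. By (iv) and continuity at $0$, the nondecreasing function $\kappa F(y(s))$ is therefore Lipschitz, with derivative at most $\sum_ay_a'(s)\min_{[0,s]}r_*^a$ almost everywhere. Integrating, and splitting the $a$th term at $T^a$, bounds $\kappa F((\Delta_a)_a)$ by $2\sum_a\lambda_a\Delta_a=2W/(1-\eta)$.
\end{proof}

\subsection{Weighted lotteries and indivisible trades}\label{sec:lottery}
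We return to one input token and show that exact priority is not needed. For $\beta\ge0$, the \emph{$\beta$-lottery} draws the next trade from those waiting, with probability proportional to $r_p^\beta$. Equivalently, each waiting user has a clock that rings with intensity $r_p^\beta$. If $\sigma_p(t)$ is the probability that a user on $p$ is still waiting at clock time $t$, then
\begin{equation}\label{eq:ode}
\dot\sigma_p=-r_p(x)^\beta\sigma_p,\qquad\dot x=\sum_pf_p\sigma_pr_p(x)^\beta b_p(x),\qquad\sigma_p(0)=1,\quad x(0)=0.
\end{equation}
The state stays in the compact set $K(\Delta)$, where rates are bounded above and away from zero. So the solution exists for all $t\ge0$, and $\sigma_p$ decays exponentially, uniformly in $f$.

The position $s(t)=\sum_pf_p(1-\sigma_p(t))$ increases strictly from $0$ to $\Delta$. The images $\mu_p$ of the measures $-d\sigma_p$ under this map form an execution, with
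\begin{equation}\label{eq:payoff}
\bar u_p=\int_0^\infty r_p^{1+\beta}\sigma_p\,dt.
\end{equation}
The case $\beta=0$ is fair ordering.

The same lottery defines a finite game $\Gamma_n$, in which each of $n$ users sends an indivisible trade of size $\Delta/n$ along one route and keeps a fraction $1-\eta_p$ of its output.

\begin{theorem}\label{thm:lottery}
In the model of \S\ref{sec:model}, the $\beta$-lottery has an equilibrium for every $\beta\ge0$. Let $N=|\cP|$, let $0<\epsilon\le1/10$, and let $\beta\ge\epsilon^{-1}\ln(N/\epsilon^2)$. Then every equilibrium satisfies
\[
\PoA\le\frac{2+6\epsilon}{(1-\eta)\,\gamma^{2L}}.
\]
For a fixed network, demand, and such a $\beta$, the same bound holds for $\limsup_nF(\Delta)/W_n$, where $W_n$ is the expected welfare of any mixed Nash equilibrium of $\Gamma_n$.
\end{theorem}

\noindent Since $N\le2^{|E|}$, the exponent needed is at most linear in the number of pools for fixed $\epsilon$. It does not depend on their curves.

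\begin{proof}
Solutions of~\eqref{eq:ode} depend continuously on $f$, so the payoffs~\eqref{eq:payoff} do too, by dominated convergence. Kakutani's theorem, applied to the map sending $f$ to the set of flows $h$ that maximize $\sum_ph_pu_p(f)$, gives an equilibrium.

Fix an equilibrium. Let $\tau$ be the first clock time at which some $\sigma_p$ equals $\epsilon$, and let $T=s(\tau)$. Up to time $\tau$ every $\sigma_p$ is at least $\epsilon$. Bounding a maximum over routes by a sum, and using~\eqref{eq:lambda}, \eqref{eq:ode}, and~\eqref{eq:payoff}, we get
\begin{equation}\label{eq:two}
\int_0^\tau r_*^\beta\,dt\le N\ln(1/\epsilon),\qquad\int_0^\tau r_*^{1+\beta}\,dt\le\frac{N\lambda}{\epsilon}.
\end{equation}
Call a route \emph{poor} at a given time if $r_p<(1-\epsilon)r_*$. A poor route has $r_p^\beta\le e^{-\epsilon\beta}r_*^\beta\le(\epsilon^2/N)r_*^\beta$. Separating the times at which each route is poor from the rest,
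\begin{align*}
\int_0^Tr_*(s)\,ds&=\sum_pf_p\int_0^\tau r_*r_p^\beta\sigma_p\,dt\\
&\le\sum_pf_p\left(\frac{\bar u_p}{1-\epsilon}+\frac{\epsilon^2}{N}\int_0^\tau r_*^{1+\beta}\,dt\right)\le\lambda\Delta\left(\frac1{1-\epsilon}+\epsilon\right).
\end{align*}

Now take $p$ with $\sigma_p(\tau)=\epsilon$. A user on $p$ is executed by time $\tau$ with probability $1-\epsilon$. By~\eqref{eq:two}, the probability that this happens while $p$ is poor is at most $\epsilon^2\ln(1/\epsilon)\le\epsilon$. Hence
\[
\lambda\ge\bar u_p\ge(1-2\epsilon)(1-\epsilon)\min_{0\le s\le T}r_*(s).
\]
By Lemma~\ref{lem:split},
\[
\frac{\kappa F(\Delta)}{\lambda\Delta}\le\frac1{1-\epsilon}+\epsilon+\frac1{(1-2\epsilon)(1-\epsilon)}\le2+6\epsilon.
\]
The last inequality holds because the middle expression is convex in $\epsilon$ and equals $2+6\epsilon$ at $\epsilon=0$ and at $\epsilon=1/10$. The statement about $\Gamma_n$ is proved in Appendix~\ref{app:finite}.
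\end{proof}

\section{Fees and Large Users}\label{sec:quota}
The factor $\gamma^{2L}$ comes from the fees paid in undoing bad routing. A sequencer that solves the optimal routing problem can remove it by postponing the trades that would interfere with the optimal route. This approach also handles users who are large enough to move prices. We consider one input token $A$, and we first write the optimum as a short list of trades.

\begin{lemma}\label{lem:plan}
There are distinct routes $p_1,\dots,p_m$, with $m\le|E|$, and amounts $q_j>0$ summing to $\Delta$, with the following property. Sending $q_j$ along $p_j$ for $j=1,\dots,m$, in this order, uses each pool in only one direction and gives outputs $o_j$ that sum to $F(\Delta)$.
\end{lemma}

\begin{proof}
Let $x^\star$ and $\pi$ be as in Claim~\ref{claim:prices} for the budget $\Delta$. Orient the pools so that $x^\star\ge0$, and consider those with $x_e^\star>0$. For each of them, (ii) gives $\gamma g_e(x_e^\star)=\pi_u/\pi_v$. If they contained a directed cycle, the product of its marginal rates would be $1$ at $x^\star$, and so greater than $1$ at $0$ by strict concavity. A small trade around the cycle would leave a surplus that could be sold for $B$, contradicting $F(0)=0$. These pools therefore form an acyclic graph. By (i) and $c_B(x^\star)\le0$, its only source is $A$ and its only sink is $B$.

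Start from state $0$ and call a pool \emph{unfinished} if its load is below $x_e^\star$. Both $x^\star$ and trades along routes conserve each token other than $A$ and $B$. So such a token has an unfinished incoming pool if and only if it has an unfinished outgoing pool. While any pool is unfinished, there is thus a route of unfinished pools. Send input along it until one of them finishes. After at most $|E|$ steps the state is $x^\star$.
\end{proof}

Keep this orientation, and let $0=X^0\le X^1\le\dots\le X^m$ be the states after the successive trades of Lemma~\ref{lem:plan}. They depend only on the network and on $\Delta$.

\begin{defn}
The \emph{quota rule} runs stages $j=1,\dots,m$. In stage $j$ it executes the volume submitted on $p_j$ until either none is left or some pool $e$ on $p_j$ reaches load $X_e^j$. A lone user on $p_j$ is executed in stage $j$. After stage $m$, all remaining volume is executed in any order.
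\end{defn}

The quota is on loads rather than on input. If an earlier stage is underused, then an upstream pool pays more than planned, and the planned input could overload a downstream pool that a later stage needs. With quotas on loads, each planned route has a guarantee that is independent of all other routes.

\begin{lemma}\label{lem:decouple}
For every flow $f$, the output of stage $j$ before attacks is at least $o_j\min(1,f_{p_j}/q_j)$.
\end{lemma}

\begin{proof}
By induction, stage $j$ starts in a state at most $X^{j-1}$. By concavity, a pool that starts at a lower load returns at least as much for the same input.

Let $H_j(z)$ be the output of sending $z$ along $p_j$ from state $X^{j-1}$. It is concave and increasing, with $H_j(0)=0$ and $H_j(q_j)=o_j$. If all the volume on $p_j$ is executed in the stage, its output is at least $H_j(f_{p_j})\ge o_j\min(1,f_{p_j}/q_j)$.

Otherwise some pool $e$ on $p_j$ has moved from a load at most $X_e^{j-1}$ to $X_e^j$, and has paid out at least as much as in the $j$th planned trade. By induction along the route, each later pool receives and pays out at least its planned amount. The output is then at least $o_j$.
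\end{proof}

\paragraph{Large users.}
Let finitely many users hold amounts $\Delta_i>0$ that sum to $\Delta$. Each divides its amount among routes. Trades are divisible, and the output of each route is shared in proportion to the inputs on that route. Given a distribution over strategy profiles, let $\mathsf{Reg}_i$ be the supremum of the expected gain of user $i$ from switching to a fixed strategy. The distribution is a coarse correlated equilibrium if every $\mathsf{Reg}_i\le0$.

\begin{theorem}\label{thm:quota}
Under the quota rule, for any fee, every equilibrium of infinitesimal users has $\PoA\le2/(1-\eta)$. With finitely many users and divisible trades, every distribution over strategy profiles satisfies
\[
\Expect W\ge\frac12\Big((1-\eta)F(\Delta)-\sum_i\mathsf{Reg}_i\Big).
\]
In particular, the bound $2/(1-\eta)$ holds for all coarse correlated equilibria.
\end{theorem}

\begin{proof}
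Write $z_j=f_{p_j}/q_j$. By Lemma~\ref{lem:decouple},
\begin{equation}\label{eq:cover}
W\ge(1-\eta)\sum_jo_j\min(1,z_j).
\end{equation}
Consider infinitesimal users. If $0<z_j<1$, the lemma gives $\bar u_{p_j}\ge o_j/q_j$. If $z_j=0$, a lone user gets a rate of at least $H_j'(0)\ge o_j/q_j$. In equilibrium, the $o_j$ with $z_j<1$ therefore sum to at most $\lambda\sum_jq_j=\lambda\Delta$. By~\eqref{eq:cover}, the others also sum to at most $\lambda\Delta$.

For large users, fix a profile with total flow $f$, and let $\alpha_i=\Delta_i/\Delta$. Suppose that user $i$ switches to sending $\alpha_iq_j$ along $p_j$ for each $j$. The volume on $p_j$ becomes at most $q_j(1+z_j)$, so by Lemma~\ref{lem:decouple} the user receives at least
\[
(1-\eta)\,\alpha_i\sum_j\frac{o_j}{1+z_j}\ge(1-\eta)\,\alpha_i\sum_jo_j\big(1-\min(1,z_j)\big).
\]
By~\eqref{eq:cover}, these payoffs sum over $i$ to at least $(1-\eta)F(\Delta)-W$. The deviations do not depend on the profile, so taking expectations gives $\Expect W+\sum_i\mathsf{Reg}_i\ge(1-\eta)F(\Delta)-\Expect W$.
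\end{proof}

\section{Conclusion and Future Work}
The order of a block changes the routes that users choose, and with them the total that they receive. For one token pair in a fee-free, arbitrage-free network, executing the best price first achieves the best possible worst-case price of anarchy, while fair ordering admits no constant bound. Removing a miner's discretion can therefore cost users more than the sandwich attacks that it prevents. The benefit comes from the order alone, and a protocol that enforces price priority without sandwiching keeps the guarantee with $\eta=0$.

Several questions remain. Our miner is greedy, and we have not analyzed one that optimizes over the whole block. We do not treat pools with more than two tokens, users who want different output tokens, or slippage limits that cause trades to revert. We do not know the exact dependence of price priority on the fee, or how small the exponent $\beta$ can be. Finally, the fan example uses large price impact and concentrated liquidity, so the size of the effect in real blocks is an empirical question.

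\appendix
\section{Proof of Claim~\ref{claim:prices}}\label{app:prices}
Since $\phi(z)\ge z$, the total reserves of each token are bounded above on $K(y)$. Each reserve is positive, so each is bounded above. Thus both $x_e$ and $-G_e(x_e)$ are bounded above, which confines $x_e$ to a compact subinterval of $(-R_e,\infty)$. The constraints are continuous, so $K(y)$ is compact. It contains $0$, so the supremum defining $F(y)$ is attained in it.

Monotonicity of $F$ is clear, and concavity follows from convexity of the $c_v$. As $y\to0$, every limit point of optimal states is feasible for $0$. Hence $F(y)\to F(0)$.

Let $y_a>0$. Trading small amounts outward from $a$ along a spanning tree, and keeping a little of each token, gives a strictly feasible state. By Slater's condition there are multipliers $\pi_v\ge0$, with $\pi_B=1$, such that $x^\star$ minimizes $\sum_v\pi_vc_v(x)$ over all states, complementary slackness holds, and (iv) holds. The sum separates over pools, which is (ii).

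If exactly one end of a pool had price zero, the function in (ii) would be strictly monotone on an open interval and would have no minimizer. By connectivity $\pi>0$, and complementary slackness gives (i). Finally, the one-sided derivatives of $\phi$ lie in $[1,1/\gamma]$. At $x_e^\star$, the right derivative of the function in (ii) is nonnegative and the left derivative is nonpositive. This gives $\pi_u/\gamma\ge\pi_vg_e(x_e^\star)$ and $\pi_u\le\pi_vg_e(x_e^\star)/\gamma$, which is (iii). \qed

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}
Take any flows $f^\beta$ with $\beta\to\infty$. Let $\mu^\beta$ be their executions under the $\beta$-lottery, and let $x^\beta(s)$ be the states as functions of position. These functions take values in $K(\Delta)$ and are uniformly Lipschitz. Along a subsequence, $f^\beta\to f$, $x^\beta\to x$ uniformly, and $\mu_p^\beta\to\mu_p$ weakly for every $p$.

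The measure $\sum_pf_p\mu_p$ is Lebesgue measure. In particular, each $f_p\mu_p$ has no atoms, so~\eqref{eq:state} passes to the limit. Thus $\mu$ is an execution of $f$ with states $x(s)$, and all payoffs converge.

We check price priority. Suppose that $s_0<T_q$ and $r_p(s_0)<r_q(s_0)$. Choose an interval $J\ni s_0$, relatively open in $[0,\Delta]$ and with right endpoint $s_1<T_q$, and a number $\theta<1$, such that $r_p(x^\beta(s))\le\theta r_q(x^\beta(s))$ on $J$ for all large $\beta$. Since $\mu_q((s_1,\Delta])>0$, there is $c>0$ with $\mu_q^\beta((s_1,\Delta])\ge c$ for all large $\beta$. So $\sigma_q\ge c$ for as long as the position is at most $s_1$. By~\eqref{eq:ode},
\[
\mu_p^\beta(J)\le\int_{\{t:s(t)\in J\}}r_p^\beta\,dt\le\theta^\beta\int_{\{t:s(t)\in J\}}r_q^\beta\,dt\le\theta^\beta\ln(1/c)\to0.
\]
Since $J$ is open, $\mu_p(J)=0$. Thus $s_0\notin\supp\mu_p$, as required.

Taking $f^\beta$ constant proves the first statement. For the second, take $f^\beta$ to be an equilibrium of the $\beta$-lottery, which exists by the first paragraph of the proof of Theorem~\ref{thm:lottery}. The inequalities $u_p\le W/\Delta$ pass to the limit. \qed

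\section{Indivisible Trades}\label{app:finite}
We prove the last statement of Theorem~\ref{thm:lottery} by the usual fluid limit argument~\cite{kurtz}. Let $\delta=\Delta/n$. Constants may depend on the network, $\Delta$, and $\beta$.

\paragraph{Pure profiles.}
Consider pure profiles of $\Gamma_n$ whose flows converge to $f$. Let $X(t)\in K(\Delta)$ be the state and $Y_p(t)$ the volume waiting on $p$ at clock time $t$. The process $(X,Y)$ has jumps of size $O(\delta)$ at total rate $O(1/\delta)$. Up to $O(\delta)$, its drift is
\[
\Big(\sum_pY_pr_p(X)^\beta b_p(X),\ \big(-Y_pr_p(X)^\beta\big)_p\Big),
\]
which is Lipschitz on $K(\Delta)\times[0,\Delta]^{\cP}$. Its martingale part has variance $O(\delta t)$. By Doob's and Gr\"onwall's inequalities, $(X,Y)$ converges in probability, uniformly on bounded time intervals, to $(x,(f_p\sigma_p)_p)$, where $(x,\sigma)$ solves~\eqref{eq:ode}.

Pick any user on route $p$, and let $Z(t)$ indicate that this user is still waiting. Then
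\[
\Expect Z(t)=1-\int_0^t\Expect\big[Z(t')\,r_p(X(t'))^\beta\big]\,dt',
\]
so Gr\"onwall's inequality gives $\Expect Z(t)\to\sigma_p(t)$. The user's expected output per unit before attacks is $\int_0^\infty\Expect[Z\,r_p(X)^{1+\beta}]\,dt+O(\delta)$. Since $\Expect Z(t)$ decays exponentially, uniformly in $n$, this converges to $\bar u_p(f)$. The argument applies to every such sequence of profiles and every choice of user, including when $f_p=0$.

\paragraph{Mixed equilibria.}
Take any sequence of mixed Nash equilibria with $n\to\infty$, and pass to a subsequence along which the expected flows converge to some $f$. Users randomize independently, so the realized flows converge to $f$ in probability. This remains true if one user's route is changed.

Payoffs per unit are bounded. By the previous paragraph, the expected payoff per unit of any user who chooses $p$ therefore converges to $u_p(f)$, uniformly over users. It follows that $W_n\to\sum_pf_pu_p(f)$. Each user plays a best response, so also $W_n\to\Delta\max_pu_p(f)$. Hence $f$ is an equilibrium of the $\beta$-lottery, and $W_n$ converges to its welfare. Every subsequence has a further subsequence of this kind, so the bound of Theorem~\ref{thm:lottery} applies to $\limsup_nF(\Delta)/W_n$. \qed

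\end{document}
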